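# The convexity constant in the subgradient extragradient method is unavoidable in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Ugwunnadi, Makukula and Abbas solve variational inequalities for monotone $L$-Lipschitz operators in a 2-uniformly convex and uniformly smooth Banach space with steps shorter than $\alpha/L$, where $\alpha$ is the convexity constant of the space. We show that, in the worst case over such spaces, the resulting factor $1/\alpha$ cannot be avoided. On the unit ball of $\ell_2(L_{1+\alpha})$, the smallest gap that a deterministic algorithm can guarantee with $N$ operator evaluations lies between $L/(20(1+\alpha N))$ and $4L/(1+\alpha N)$. The lower bound holds already for affine skew operators. With nonlinear operators, a bound of the same order holds for randomized algorithms whose queries stay in a bounded set. A refinement shows that deterministic algorithms need $\Omega(\varepsilon^{-2/3}\log n)$ matrix-vector products to solve $n\times n$ zero-sum games with entries in $[-1,1]$ to accuracy $\varepsilon$, when $\varepsilon\le 1/27$ and $n\ge\varepsilon^{-5}$.

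*2020 Mathematics Subject Classification.* 47J25, 47H05, 46B20, 68Q17.

*Key words and phrases.* Subgradient extragradient method, variational inequality, 2-uniform convexity, oracle complexity, matrix game.

## 1. Introduction

Let $E$ be a uniformly smooth real Banach space with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The function $\phi(x,J^{-1}(\cdot))$ is convex, and

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{1.1}$$

We assume that $E$ is *2-uniformly convex with constant* $\alpha\in(0,1]$, that is,

$$\phi(x,y)\ge\alpha\|x-y\|^2,\qquad x,y\in E. \tag{1.2}$$

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$. It satisfies $\langle y-\Pi_Dx,Jx-J\Pi_Dx\rangle\le0$ for all $y\in D$.

Throughout, $C$ is the closed unit ball of $E$, and $A:E\to E^*$ is monotone and $L$-Lipschitz. The variational inequality asks for $x\in C$ with $\langle y-x,Ax\rangle\ge0$ for all $y\in C$. Such a point exists, since $C$ is weakly compact. We measure the error of $x\in C$ by the *gap*

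$$G_A(x)=\sup_{y\in C}\langle x-y,Ay\rangle,$$

which is nonnegative and vanishes exactly at the solutions. By monotonicity, lower bounds for $G_A(x)$ also hold for $\sup_{y\in C}\langle x-y,Ax\rangle$. For a ball of radius $R$, our gap estimates are multiplied by $R^2$.

**Definition 1.1.** A *deterministic $N$-evaluation algorithm* chooses queries $x_1,\dots,x_N\in E$ and an output $x_{N+1}\in C$. Each $x_t$ is an arbitrary function of the preceding answers, defined for every list of answers. When the algorithm is run on $A$, the answer to $x_t$ is $Ax_t$. The algorithm is called:

(i) *randomized* if these functions also depend, in a jointly measurable way, on a random seed;

(ii) *bounded* if they all take values in one ball, whose radius may be arbitrarily large.

Thus projections, duality mappings and all other computations are free.

The extragradient method goes back to Korpelevich [12]. Censor, Gibali and Reich [2] replaced its second projection by a projection onto a half-space, and Chidume and Nnakwe [3] carried this variant to spaces satisfying (1.2). Khan et al. [9] added an inertial term, an anchor $u$ and a demigeneralized mapping $T$ in order to obtain strong convergence to a common solution. For $T=I$ their scheme reads

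$$\begin{cases}
w_k=J^{-1}((1-\delta_k)Jx_k+\delta_kJx_{k-1}),\\
y_k=\Pi_CJ^{-1}(Jw_k-\tau Aw_k),\\
T_k=\{x:\langle x-y_k,Jw_k-\tau Aw_k-Jy_k\rangle\le0\},\\
z_k=\Pi_{T_k}J^{-1}(Jw_k-\tau Ay_k),\\
x_{k+1}=J^{-1}((1-\beta_k-\gamma_k)Jx_k+\beta_kJz_k+\gamma_kJu),
\end{cases} \tag{1.3}$$

with $\tau<\alpha/L$. In $L_p$, $1<p\le2$, the constant is $\alpha=p-1$, so the steps become very short as $p\to1$. As for Nemirovski's prox-method [13], the resulting gap estimate has order $L/(\alpha N)$. Remark 4.2(iv) of [9] attributes a substantial speed-up to the inertial term. It is therefore natural to ask whether inertia, or any other device, can recover the factor $1/\alpha$.

The lower bounds known to us do not decide this. In Hilbert space the order $L/N$ is optimal, by the work of Nemirovsky [14] and of Ouyang and Xu [16]. Guzmán and Nemirovski [5] treat smooth minimization on $\ell_p$-balls, $p<2$, through nearly Euclidean sections, and their bound does not grow as $p\to1$.

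The limiting case $p=1$ contains $n\times n$ matrix games. There $\log n$ takes the place of $1/\alpha$, and $O(\varepsilon^{-1}\log n)$ matrix-vector products suffice [13]. Hadiji et al. [6] asked for the optimal dependence on both $\varepsilon$ and $n$. Kornowski and Shamir [11] proved a deterministic lower bound of order $\varepsilon^{-2/3}$ divided by a logarithmic factor, and Karmarkar, O'Carroll and Sidford [8] matched it up to polylogarithmic factors. For fixed $\varepsilon$, that lower bound does not grow with $n$.

In this paper we determine the worst-case dependence on $\alpha$ and $N$ together, up to an absolute constant. The extremal space is $\ell_2(L_{1+\alpha})$. For deterministic algorithms the hard operators are affine with skew linear part, like the test operator in Section 4 of [9]. For bounded randomized algorithms they are nonlinear. We then refine the construction to obtain the deterministic bound $\Omega(\varepsilon^{-2/3}\log n)$ for matrix games with $\varepsilon\le1/27$ and $n\ge\varepsilon^{-5}$.

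## 2. Preliminaries

Fix $\alpha\in(0,1]$ and put

$$p=1+\alpha,\qquad q=1+1/\alpha,\qquad L_p=L_p[0,1],\qquad E_\alpha=\ell_2(L_p).$$

Elements of $E_\alpha$ are sequences $x=(x^b)_{b\ge1}$ with $\|x\|^2=\sum_b\|x^b\|_p^2$, and $E_\alpha^*=\ell_2(L_q)$.

**Lemma 2.1.** (Ball, Carlen and Lieb [1]; Day [4]) *The space $E_\alpha$ is uniformly smooth, and for $f,g\in L_p$,*

$$\|f+g\|_p^2+\|f-g\|_p^2\ge2\|f\|_p^2+2\alpha\|g\|_p^2.$$

Summing over coordinates shows that $t\mapsto\|y+th\|^2-\alpha t^2\|h\|^2$ is convex for all $y,h\in E_\alpha$. This function lies above its tangent at $0$, so $E_\alpha$ satisfies (1.2).

**Lemma 2.2.** (Hobby and Rice [7]) *For any $f_1,\dots,f_D\in L_1[0,1]$ there is a step function $\sigma:[0,1]\to\{-1,1\}$ with at most $D$ jumps such that $\int\sigma f_i=0$ for all $i$.*

We apply this to the functions $f_i1_\Gamma$, where $\Gamma$ is measurable. It gives a function $h=\sigma1_\Gamma$ with $|h|=1_\Gamma$ that annihilates every $f_i$.

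For $f,g\in E^*$ define $f\wedge g:E\to E^*$ by

$$(f\wedge g)x=\langle x,g\rangle f-\langle x,f\rangle g.$$

This operator is *skew*: $\langle x,(f\wedge g)x\rangle=0$ for all $x$. On a function space we identify it with its kernel $f(s)g(t)-g(s)f(t)$. If $\langle y,h_k\rangle=c$ for $i\le k\le j$, then

$$\sum_{k=i}^{j-1}(h_k\wedge h_{k+1})y=c(h_i-h_j). \tag{2.4}$$

The next lemma is the averaging argument of [13], adapted to (1.3).

**Lemma 2.3.** *Run (1.3) with $x_0=x_1=u=0$, $0<\tau\le\alpha/L$, $\beta_k=\beta\in(0,1]$, $\delta_k=\delta\in[0,1]$ and $0\le\gamma_k\le1-\beta$. Then*

$$G_A\Big(\frac1m\sum_{k=1}^my_k\Big)\le\frac{1+\beta\delta+\sum_{k\le m}\gamma_k}{2\tau\beta m}.$$

*Proof.* Let $y\in C\subset T_k$. By (1.1), the definition of $z_k$ and the inclusion $z_k\in T_k$,

$$2\tau\langle z_k-y,Ay_k\rangle\le\phi(y,w_k)-\phi(y,z_k)-\phi(z_k,w_k),$$

$$2\tau\langle y_k-z_k,Aw_k\rangle\le\phi(z_k,w_k)-\phi(z_k,y_k)-\phi(y_k,w_k).$$

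By (1.2), $2\tau\langle y_k-z_k,Ay_k-Aw_k\rangle\le\phi(z_k,y_k)+\phi(y_k,w_k)$. Adding these three inequalities and using monotonicity gives

$$2\tau\langle y_k-y,Ay\rangle\le\phi(y,w_k)-\phi(y,z_k).$$

Put $a_k=\phi(y,x_k)$. Convexity of $\phi(y,J^{-1}(\cdot))$ and $\phi(y,0)\le1$ now yield

$$a_{k+1}+\beta\delta a_k\le a_k+\beta\delta a_{k-1}+\gamma_k-2\tau\beta\langle y_k-y,Ay\rangle.$$

Sum over $k\le m$ and use $a_0=a_1\le1$. □

## 3. Main results

We use the resisting oracle of Nemirovsky and Yudin [15] with a tridiagonal operator, as in [14, 16, 11]. The difference lies in the functionals on which this operator is built. We take Haar functions along a single branch, so that about $1/\alpha$ consecutive functionals cost no more than one.

Fix $N\ge1$ and put

$$d=N+1,\qquad \ell=\lceil1/\alpha\rceil\le q,\qquad c=\frac1{2\sqrt{1+\alpha N}}.$$

Split $1,\dots,d$ into consecutive blocks of length $\ell$, the last one possibly shorter. There are $\lfloor N/\ell\rfloor+1\le1+\alpha N$ blocks.

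We call $h_1,\dots,h_d\in E_\alpha^*$ a *chain* if the following holds. For $k$ in the $b$-th block, only the $b$-th coordinate of $h_k$ is nonzero. This coordinate, also written $h_k$, satisfies

$$|h_k|=1_{\Gamma_k},\qquad\int h_k=0,$$

where $\Gamma_k=[0,1]$ if $k$ begins its block, and $\Gamma_k=\{h_{k-1}=1\}$ otherwise. In particular $\|h_k\|\le1$.

**Lemma 3.1.** *For a chain, put $K_j=\sum_{k=1}^{j-1}h_k\wedge h_{k+1}$. Then:*

(i) *$\|K_j\|\le5$ for all $j\le d$;*

(ii) *there is $y^\circ\in C$ with $\langle y^\circ,h_k\rangle=c$ for all $k$.*

*Proof.* (i) Let $g_1,\dots,g_m$ be the functions of one block, or of an initial part of it. For each $s$, the sequence $(g_i(s))$ either has the form $(1,\dots,1,-1,0,\dots,0)$ or consists of ones. Let $a(s)$ be the position of $-1$, with $a(s)=m+1$ in the second case. Consider the kernel

$$\sum_{i=1}^{m-1}\big(g_i(s)g_{i+1}(t)-g_{i+1}(s)g_i(t)\big).$$

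It vanishes if $a(s)=a(t)$. If $a=a(s)<a(t)$, the terms with $i\le a-2$ or $i>a$ vanish. The term $i=a-1$, if present, equals $2$, and the term $i=a$, if present, equals $\pm1$. By antisymmetry the kernel is bounded by $3$ everywhere, whatever the length of the block.

The remaining wedges join neighbouring blocks. Hence

$$|\langle y,K_jx\rangle|\le\sum_b\big(3\|x^b\|_p\|y^b\|_p+\|x^{b+1}\|_p\|y^b\|_p+\|x^b\|_p\|y^{b+1}\|_p\big)\le5\|x\|\|y\|.$$

(ii) Let $S_b$ be the set on which all functions of block $b$ equal $1$. Each function halves the preceding set, so $|S_b|\ge2^{-\ell}$. Take $c1_{S_b}/|S_b|$ as the $b$-th coordinate of $y^\circ$, and let the unused coordinates be zero. Then $\langle y^\circ,h_k\rangle=c$. Each nonzero coordinate has norm $c|S_b|^{-1/q}\le2c$, so $\|y^\circ\|^2\le4c^2(1+\alpha N)=1$. □

**Theorem 3.1.** *Let $0<\alpha\le1$, $L>0$ and $N\ge1$.*

(i) *For every deterministic $N$-evaluation algorithm on $E_\alpha$ there is an affine $L$-Lipschitz operator $A$ with skew linear part such that*

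$$G_A(x_{N+1})\ge\frac{L}{20(1+\alpha N)}.$$

(ii) *On every uniformly smooth space satisfying (1.2), some deterministic $N$-evaluation algorithm achieves $G_A(x_{N+1})\le4L/(1+\alpha N)$ for all monotone $L$-Lipschitz operators $A$.*

*Proof.* (i) We build a chain while the algorithm runs. Suppose that $x_1,\dots,x_t$ and $h_1,\dots,h_{t-1}$ are known, where $t\le d$. By Lemma 2.2, choose the next member $h_t$ of the chain so that

$$\langle x_i,h_t\rangle=0,\qquad i\le t.$$

If $t\le N$, return the answer $\frac L5(K_tx_t-ch_1)$. At the end define

$$Ax=\tfrac L5(K_dx-ch_1).$$

This operator is monotone, and it is $L$-Lipschitz by Lemma 3.1. For $k\ge t$, both $h_k$ and $h_{k+1}$ annihilate $x_t$, so $K_dx_t=K_tx_t$. Thus the run just described is the run on $A$.

By (2.4), $Ay^\circ=-\frac L5ch_d$. Since $h_d$ annihilates the output,

$$G_A(x_{N+1})\ge\langle x_{N+1}-y^\circ,Ay^\circ\rangle=\frac{Lc^2}5=\frac L{20(1+\alpha N)}.$$

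(ii) If $\alpha N\le1$, output a minimizer $x$ of $\langle\cdot,A0\rangle$ on $C$. Then $\langle x-y,Ay\rangle\le\langle x-y,Ay-A0\rangle\le2L$ for all $y\in C$, which suffices.

If $\alpha N>1$, then $m=\lfloor N/2\rfloor\ge N/3$. Lemma 2.3 with $\beta=1$, $\delta=\gamma_k=0$ and $\tau=\alpha/L$ gives a gap of at most $L/(2\alpha m)\le3L/(1+\alpha N)$. □

A random query need not be exactly orthogonal to the later members of the chain. To handle it we make the operator insensitive to small coordinates, a device used in Euclidean space by Woodworth and Srebro [17]. Here the cutoff must preserve both monotonicity and the cancellation in Lemma 3.1(i). We therefore use nested cutoffs that vary on a logarithmic scale.

**Theorem 3.2.** *Let $0<\alpha\le1$, $L>0$, $N\ge1$ and $0<\zeta<1$. For every bounded randomized $N$-evaluation algorithm on $E_\alpha$ there is a monotone $L$-Lipschitz operator $A:E_\alpha\to E_\alpha^*$ such that, with probability at least $1-\zeta$,*

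$$G_A(x_{N+1})\ge\frac L{48(1+\alpha N)}.$$

*Proof.* Put

$$\mu=\frac c{24d},\qquad\kappa=\frac\mu{3d},\qquad\eta=ce^{-1/\kappa}\le\frac c4.$$

For $z\in\mathbb R^d$, let $\Psi(z)_j=\operatorname{sign}(z_j)(|z_j|-\eta)_+$. For $k<d$ define

$$s_k(z)=\eta+\sum_{j\ge k}|\Psi(z)_j|,\qquad\theta_k(z)=\min\{1,\kappa\ln(s_k(z)/\eta)\},$$

$$R_kz=(z_{k+1}+\mu z_k)e_k+(\mu z_{k+1}-z_k)e_{k+1},$$

where $(e_k)$ is the standard basis. Note that $1\ge\theta_1\ge\dots\ge\theta_{d-1}\ge0$ and $|z_k|,|z_{k+1}|\le s_k$. Set

$$F(z)=\sum_{k<d}\theta_k(z)^2R_kz+\mu\Psi(z).$$

Given a chain, write $z(x)=(\langle x,h_k\rangle)_{k\le d}$ and define

$$Ax=\frac L6\Big(\sum_{k\le d}F_k(z(x))h_k-ch_1\Big). \tag{3.5}$$

**Step 1. $A$ is monotone.** The map $F$ is locally Lipschitz. At almost every point of a line with direction $v$, its derivative along the line is

$$\dot F=\sum_{k<d}\theta_k^2R_kv+\sum_{k<d}2\theta_k\dot\theta_kR_kz+\mu\tilde v, \tag{3.6}$$

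where $\tilde v_j=v_j$ if $|z_j|>\eta$ and $\tilde v_j=0$ otherwise. Also $|\dot\theta_k|\le\kappa\|\tilde v\|_1/s_k$. So the $k$-th term of the middle sum is supported on coordinates $k$ and $k+1$, and each of them has modulus at most $4\kappa\theta_k\|\tilde v\|_1$.

Put $\lambda_k=(v_k^2+v_{k+1}^2)^{1/2}$. The inner product of that term with $v$ has modulus at most

$$6\kappa\sqrt d\,\theta_k\lambda_k\|\tilde v\|_2\le\mu\theta_k^2\lambda_k^2+\frac\mu d\|\tilde v\|_2^2.$$

Since $v\cdot R_kv=\mu\lambda_k^2$ and $v\cdot\tilde v=\|\tilde v\|_2^2$, we get $v\cdot\dot F\ge0$. Hence $F$ and $A$ are monotone.

**Step 2. $A$ is $L$-Lipschitz.** Differentiate in a direction $x'$ with $\|x'\|=1$, so that $v=z(x')$ satisfies $\|v\|_\infty\le1$. By (3.6), the derivative of $6A/L$ is

$$\sum_{k<d}\theta_k^2(h_k\wedge h_{k+1})x'$$

plus a remainder of norm at most $2\mu d+8\kappa d^2+\mu d\le6\mu d\le1$. With $\theta_d=0$, the displayed sum equals $\sum_{j=2}^d(\theta_{j-1}^2-\theta_j^2)K_jx'$. These coefficients are nonnegative and their sum is at most $1$. By Lemma 3.1 the displayed sum has norm at most $5$, which proves the claim.

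**Step 3. The gap is large when the last coordinate is small.** At $z(y^\circ)=(c,\dots,c)$ we have $s_k\ge c$, so every $\theta_k$ equals $1$. By (2.4), $Ay^\circ=\frac L6(-ch_d+f)$ with $\|f\|\le3\mu dc=c^2/8$. Thus every $x\in C$ with $|\langle x,h_d\rangle|\le\eta$ satisfies

$$G_A(x)\ge\frac L6\Big(c^2-c\eta-\frac{c^2}4\Big)\ge\frac L{48(1+\alpha N)}. \tag{3.7}$$

**Step 4. A random chain.** Divide $[0,1]$ into $\nu$ equal cells, where $2^\ell$ divides $\nu$. To define $h_k$, pair the cells of $\Gamma_k$ from left to right. Give the two cells of each pair opposite signs, chosen by a fresh fair coin.

Define $A_t$ as in (3.5), but replace $z_j(x)$ by $0$ for $j>t$ and sum only over $k\le t$. Then $A_t$ depends only on $h_1,\dots,h_t$. By the definition of $F$,

$$Ax=A_tx\quad\text{whenever } |\langle x,h_k\rangle|\le\eta\text{ for all }k\ge t. \tag{3.8}$$

Let $\tilde x_1,\dots,\tilde x_d$ be the points produced when the $t$-th query is answered by $A_t$. Then $\tilde x_t$ depends only on the seed and on $h_1,\dots,h_{t-1}$. Moreover $\|\tilde x_t\|\le\rho$, where $\rho$ depends only on the algorithm.

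Fix $k\ge t$. Let $\xi_I$ be the integral over the cell $I$ of the coordinate of $\tilde x_t$ on which $h_k$ acts. Hölder's inequality gives $|\xi_I|\le\rho\nu^{-1/q}$ and $\sum_I|\xi_I|\le\rho$. Conditionally on the seed and on $h_1,\dots,h_{k-1}$, the second moment of $\langle\tilde x_t,h_k\rangle$ is therefore at most

$$2\sum_I\xi_I^2\le2\rho^2\nu^{-1/q}.$$

Choose $\nu$ with $2d^2\rho^2\nu^{-1/q}\eta^{-2}\le\zeta$. By Chebyshev's inequality, with probability at least $1-\zeta$ we have $|\langle\tilde x_t,h_k\rangle|\le\eta$ for all $t\le k\le d$. On this event, (3.8) and induction show that the auxiliary run is the run on $A$, and (3.7) applies to its output. Averaging over the finitely many chains gives one fixed chain with the required property. □

We now turn to a single copy of $L_p$ and to matrix games, where no $\ell_2$-sum is available. The next lemma keeps the kernel bounded in two ways. Within a phase, the supports of the functions follow an Euler circuit. At the end of the phase, the kernel is cancelled on the set where the construction continues.

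**Lemma 3.2.** *Let $r,Q\ge1$ be integers and $M=Qr^2$. Suppose that $x_1,\dots,x_M\in L_1[0,1]$ are chosen by a deterministic rule, each as a function of the answers to the preceding ones. There are an antisymmetric kernel $K$ and a probability density $\pi$ such that, when the answers are $Kx_t$:*

(i) *$|K|\le11$;*

(ii) *$\|\pi\|_2^2\le(2e)^Q$, and $\pi$ is a step function with at most $14M^2$ jumps;*

(iii) *$\langle x_t,K\pi\rangle=r^{-3}\int x_t$ for all $t\le M$.*

*Proof.* In this proof $c=r^{-3/2}$ and $m=r^2$. Choose $i_1,\dots,i_m\in\{1,\dots,r\}$ so that every symbol occurs $r$ times and the ordered pairs $(i_{k-1},i_k)$, $2\le k\le m$, are distinct. An Euler circuit of the complete directed graph with loops gives such a sequence.

The construction has $Q$ phases of $m$ queries each. We maintain a set $\Gamma$, a probability density $\pi$ vanishing off $\Gamma$, a kernel $K$, a function $a$, and a finite-dimensional space $V$ of step functions containing $\mathbf 1$ and $a$. The kernel $K$ is a linear combination of wedges of elements of $V$. Between phases we require

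$$K\pi=c^2\mathbf 1-ca,\qquad a=c\text{ on }\Gamma,\qquad|a|\le3,\qquad a\text{ annihilates all queries so far}. \tag{3.9}$$

Initially $\Gamma=[0,1]$, $\pi=\mathbf 1$, $K=0$, $a=c\mathbf 1$ and $V=\operatorname{span}\{\mathbf 1\}$.

**Step 1. The queries of one phase.** Use $r-1$ points to cut $\Gamma$ into sets $U_1,\dots,U_r$, each of $\pi$-mass $1/r$. Put $h_0=a$ and $\pi_0=\pi$.

On receiving the $k$-th query $x$ of the phase, use Lemma 2.2 to choose $h_k$ with $|h_k|=1_{U_{i_k}}$ that annihilates:

- all queries so far, including $x$;
- the functions $f\pi_{k-1}$ for $f\in V$;
- the function $\pi_{k-1}^2$.

Answer with $\big(K+\sum_{j=1}^kh_{j-1}\wedge h_j\big)x$. Then put $\pi_k=(1+r^{-1/2}h_k)\pi_{k-1}\ge0$ and adjoin $h_k$ to $V$.

This update preserves the mass of every $U_i$ and the pairing with every earlier element of $V$. It gives $\langle\pi_k,h_k\rangle=r^{-1/2}/r=c$. It multiplies the integral of the squared density over $U_{i_k}$ by $1+1/r$. Consequently

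$$\langle\pi_m,h_k\rangle=c\quad(0\le k\le m),\qquad\|\pi_m\|_2^2\le e\|\pi\|_2^2.$$

**Step 2. Cancellation.** Choose $\sigma$ with $|\sigma|=1_\Gamma$ that annihilates:

- the products $h_kx$, for $0\le k\le m$ and every query $x$ so far;
- the functions $f\pi_m$ for $f\in V$;
- the function $\pi_m^2$.

Put

$$P=\sum_{k=1}^mh_{k-1}\wedge h_k,\qquad P^\sigma=\sum_{k=1}^m(\sigma h_{k-1})\wedge(\sigma h_k).$$

Define the new state by

$$\Gamma'=\{\sigma=1\},\quad\pi'=(1+\sigma)\pi_m,\quad K'=K+P-P^\sigma,\quad a'=h_m+\sigma(a-h_m),$$

and adjoin $\sigma h_0,\dots,\sigma h_m$ to $V$.

The function $\pi'$ is a probability density vanishing off $\Gamma'$, and $\|\pi'\|_2^2=2\|\pi_m\|_2^2$. Pairings with earlier elements of $V$ are unchanged. Hence $K\pi'=K\pi$ and $\langle\pi',\sigma h_k\rangle=\langle\pi',h_k\rangle=c$. By (2.4),

$$K'\pi'=c^2\mathbf 1-ca+c(a-h_m)-c\sigma(a-h_m)=c^2\mathbf 1-ca'.$$

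The function $a'$ equals $c$ on $\Gamma'$, equals $2h_m-c$ on $\Gamma\setminus\Gamma'$, and vanishes off $\Gamma$. It annihilates all queries so far, because $h_m$, $\sigma h_0$ and $\sigma h_m$ do. Thus (3.9) is preserved.

Once a query has been answered, both factors of every wedge added later annihilate it. All answers therefore agree with the final kernel. Assertion (iii) follows from (3.9), and the norm bound in (ii) follows by induction.

**Step 3. The size of the kernel.** Let $\Gamma^b$ be the set $\Gamma$ after $b$ phases, with $\Gamma^{-1}=\Gamma^0=[0,1]$, and let $Z_b=\Gamma^b\times\Gamma^b$. Phase $b$ adds the kernel

$$D_b(s,t)=(1-\sigma(s)\sigma(t))P(s,t),$$

which vanishes on $Z_b$.

The pairs $(i_{k-1},i_k)$ are distinct, so $\big|\sum_{k\ge2}h_{k-1}(s)h_k(t)\big|\le1$. On $Z_{b-1}$ this gives $|P|\le2c+2\le4$, and hence $|D_b|\le8$.

Off $Z_{b-1}$ we have $D_b=a\wedge h_1$, and at most one of its two products is nonzero. There $|D_b|\le3$, and $D_b=0$ off $Z_{b-2}$.

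Thus a point of $Z_{b-1}\setminus Z_b$ receives at most $8$ from phase $b$, at most $3$ from phase $b+1$, and nothing from the other phases. On $Z_Q$ the kernel is zero. This proves (i).

**Step 4. The jumps.** At all times $\dim V\le1+Q(2m+1)\le4M$. So the choice of each $h_k$ involves at most $6M$ conditions, and the choice of each $\sigma$ at most $(m+1)M+4M+1\le7mM$. By Lemma 2.2, the total number of cut points is at most $Q(r-1+13mM)\le14M^2$. □

Let $\Delta_n$ be the probability simplex. A skew-symmetric loss matrix $B$ defines a zero-sum game of value $0$. A strategy $\xi\in\Delta_n$ is *$\varepsilon$-optimal* if $\max_{\omega\in\Delta_n}\xi^TB\omega\le\varepsilon$. This maximum is the gap of $\xi$ for the operator $B$ on $\Delta_n$. Since $B^T=-B$, products from the left and from the right carry the same information.

**Theorem 3.3.** *Let $0<\varepsilon\le1/27$ and $n\ge\varepsilon^{-5}$. Suppose that a deterministic algorithm accesses $B$ only through products with vectors of $\mathbb R^n$, and finds an $\varepsilon$-optimal strategy for every skew-symmetric $B\in[-1,1]^{n\times n}$. Then in the worst case it uses at least*

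$$\frac1{540}\,\varepsilon^{-2/3}\ln n$$

*products.*

*Proof.* Put $r=\lfloor\varepsilon^{-1/3}/3\rfloor$ and $Q=\lfloor\frac13\log_{11}n\rfloor$. Both are at least $1$, so $r\ge\varepsilon^{-1/3}/6$ and $Q\ge(\ln n)/15$. It suffices to rule out an algorithm that always uses fewer than $M=Qr^2$ products.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_n$, and identify $\xi\in\mathbb R^n$ with $x=n\sum_i\xi_i1_{I_i}$. With a kernel $K$ associate the matrix

$$B_{ij}=\frac{n^2}{11}\int_{I_i\times I_j}K.$$

Then $(B\xi)_i=\frac n{11}\int_{I_i}Kx$, so $Kx$ determines $B\xi$. Apply Lemma 3.2 to the queries of the algorithm, followed by its output $\hat\xi\in\Delta_n$, repeated if necessary. The resulting matrix $B$ is skew-symmetric and has entries in $[-1,1]$.

Put $\omega_i=\int_{I_i}\pi$. Then $\omega\in\Delta_n$ corresponds to the function $\bar\pi$ obtained by averaging $\pi$ on each interval. The difference $\pi-\bar\pi$ is supported on at most $14M^2$ intervals, and $\|\pi-\bar\pi\|_2\le\|\pi\|_2$. Hence

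$$r^6\|\pi-\bar\pi\|_1^2\le\frac{14\,Q^2(2e)^Qr^{10}}n\le\frac{28}{3^{10}}<\frac1{22^2}.$$

Here we used $Q^2(2e)^Q\le2\cdot11^Q\le2n^{1/3}$ and $r^{10}\le3^{-10}n^{2/3}$. By Lemma 3.2(i) and (iii),

$$\hat\xi^TB\omega\ge\frac1{11r^3}-\|\pi-\bar\pi\|_1\ge\frac1{22r^3}\ge\frac{27}{22}\,\varepsilon.$$

So $\hat\xi$ is not $\varepsilon$-optimal. □

Lemma 3.2 also gives a bound in $L_p$ itself. For $N\le1/\alpha$ it has the same order as the upper bound in Theorem 3.1(ii).

**Corollary 3.1.** *Let $0<\alpha\le1$. For every deterministic $N$-evaluation algorithm on $L_{1+\alpha}[0,1]$ there is an affine $L$-Lipschitz operator $A$ with skew linear part such that*

$$G_A(x_{N+1})\ge\frac L{3168\,(1+\alpha N)^{3/2}}.$$

*Proof.* Take $Q=\lceil1/\alpha\rceil\le q$ and $r=\lceil\sqrt{1+\alpha N}\rceil\le2\sqrt{1+\alpha N}$. Then $Qr^2\ge N+1$. Apply Lemma 3.2 to the queries and the output, giving the algorithm the answers

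$$Ax=\frac L{11}\Big(Kx-\frac{\mathbf 1}{6r^3}\Big).$$

This operator is $L$-Lipschitz by Lemma 3.2(i). Hölder's inequality gives $\|\pi\|_p\le\|\pi\|_2^{2/q}\le2e<6$, so $y=\pi/6\in C$. By Lemma 3.2(iii), $\langle x_{N+1},Ay\rangle=0$. Since $K$ is skew, $-\langle y,Ay\rangle=L/(396r^3)$. □

## 4. Numerical example

Let $\alpha=1/4$ and $N=3$. Then $p=5/4$, $q=5$, and the chain of Theorem 3.1 consists of one block of four functions. Put $S_j=\{h_j=-1\}$ for $j\le4$ and $S_5=\{h_4=1\}$. These sets have measures $\frac12,\frac14,\frac18,\frac1{16},\frac1{16}$. Their positions depend on the algorithm, but the value of $K_4$ on $S_i\times S_j$ is always the $(i,j)$ entry of

$$\begin{pmatrix}
0&1&-1&-1&-1\\
-1&0&3&1&1\\
1&-3&0&3&1\\
1&-1&-3&0&2\\
1&-1&-1&-2&0
\end{pmatrix}.$$

The last column is $h_1-h_4$, in agreement with (2.4). With $c=16^{-1/5}$, the point $16c1_{S_5}$ has norm $1$. The operator $Ax=\frac13(K_4x-ch_1)$ is $1$-Lipschitz, and the output has gap at least $c^2/3>0.109$.

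The entries stay bounded by $3$ as the block grows. For $p=1.001$ and $N=999$, the same calculation with $c=1/2$ gives a gap of at least $1/12$. In Hilbert space, Lemma 2.3 guarantees a gap of at most $1/998$ with the same number of evaluations.

**Remark 4.1.**

(i) Theorems 3.1 and 3.2 strengthen the Hilbert space order $L/N$ of [14, 16] to $L/(1+\alpha N)$ in $E_\alpha$. By Theorem 3.1(ii), no uniformly smooth space with convexity constant $\alpha$ admits a larger order.

(ii) With any deterministic choice of parameters, even an adaptive one, (1.3) is an algorithm in the sense of Definition 1.1. On $E_\alpha$, for $N>1/\alpha$, inertia can therefore improve the worst-case gap of the averaged method without inertia by a factor of at most $60$. This limits, in the worst case, the speed-up suggested in [9, Remark 4.2(iv)]. It does not exclude gains on individual problems.

(iii) For a prescribed number $m$ of iterations, take $\beta=1/2$, $\delta=1/4$, $\tau=\alpha/(2L)$ and $\sum_{k\le m}\gamma_k\le1$. These choices are compatible with the conditions of [9], and Lemma 2.3 gives a gap of at most $17L/(4\alpha m)$. For $m\ge1/\alpha$, the scheme of [9] with averaged output is thus optimal on $E_\alpha$ up to an absolute constant.

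(iv) For $n\ge\varepsilon^{-5}$, Theorem 3.3 removes the logarithmic loss in the bound of [11] for games on two simplices and gains a factor $\log n$. Together with [13], it shows that the deterministic complexity is $\Theta(\log n)$ for every fixed $\varepsilon\le1/27$. Klein and Young [10] obtained a factor $\log n$ for the restricted class of Dantzig–Wolfe type methods, whereas Theorem 3.3 allows arbitrary query vectors.

(v) We have not determined the joint dependence on $\alpha$ and $N$ in $L_{1+\alpha}$ itself when $\alpha N$ is large. We also do not know whether Theorem 3.1(i), with affine operators, or Theorem 3.3 extends to randomized algorithms.
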